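# Ring Centroids and the Tree-of-Posets Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabow showed that an intersecting family on $n$ elements can be represented by the closed sets of a tree of posets of total size $O(n^2)$, with no set repeated if the family is triangle-free. We give a shorter proof. It takes the centroid of a family to be a ring subfamily, namely the intersections of a maximal collection of pairwise meeting sets. This removes triangle centroids and their case analysis, and leaves one poset at each node of the tree. The tree is Gabow's when the family is triangle-free. In general it keeps his size bound for graph families with sparse posets, and it can be built in time $O(n^3)$ plus the time for one pass of his poset oracle.

## 1. Introduction

Every tree has a vertex whose removal leaves pieces of at most half its size. This is Jordan's centroid theorem [J]. Gabow [G] extended it to set families in order to represent them compactly.

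Let $\mathcal F$ be a family of subsets of a set $S$ of $n\ge1$ elements. Two sets *meet* if they share an element. $\mathcal F$ is a *ring family* if $X\cap Y$ and $X\cup Y$ belong to $\mathcal F$ for all $X,Y\in\mathcal F$. It is an *intersecting family* if this holds whenever $X$ and $Y$ meet. It is a *crossing family* if this holds whenever they meet and $X\cup Y\neq S$. A *triangle* is three sets that meet pairwise and have empty intersection. (No one of them can then contain another, so this agrees with [G].)

The members of a ring family are the closed sets of a poset [Bi]. Using one poset for the sets through each element represents an intersecting family in size $O(n^3)$. The main theorem of [G], its Theorem 3.1, does better. It says that the nonempty members are exactly the nonempty closed sets in a tree of posets of total size $O(n^2)$. If the family has no triangle, each member occurs once. The bound carries over to crossing families.

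We reprove all of this theorem. The only earlier proof we know is Gabow's. It establishes closure properties of triangles [G, Lemma 2.1] and shows that a family has either an element centroid or a triangle centroid [G, Theorem 2.1]. A triangle centroid needs a second ring family and a special first child, and these require a further analysis [G, Lemma 2.2]. We replace these three steps by one argument without cases. It shows that *a single ring family can be removed so that what remains falls into pieces of at most half the size*. Our tree coincides with Gabow's for triangle-free families. For other families it may differ, since it has one poset per node where his has one or two.

Several ingredients are borrowed. The recursion, the size counts and the reduction of crossing families are from [G]. So is the observation that the only relevant property of large sets is that they meet pairwise. Maximal pairwise meeting families are known in topology as maximal linked systems [V]. Using one in place of a point is in the spirit of the tangles of [RS].

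If storage alone is the goal, it suffices to list for each element $v$ the maximal members avoiding $v$. These are disjoint, and every nonempty member other than $S$ is an intersection of listed sets. Such sets appear in [G, Section 4] and in work on source location [BBF, Be], and we claim no novelty for this encoding. It does not supply the posets that the theorem asks for, although we use it to compute them.

Section 2 proves the centroid theorem and Section 3 deduces the representation. These two sections are the entire proof. The other two check that the simpler tree remains useful: Section 4 constructs it, and Section 5 bounds its size for families on graphs.

We end this section with some conventions. Unless stated otherwise, $\mathcal F$ is an intersecting family and $\emptyset\notin\mathcal F$. (One extra bit can record the empty set.) Its members are called *$\mathcal F$-sets*. Thus

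$$\text{if two $\mathcal F$-sets meet, their union and intersection are $\mathcal F$-sets.}\tag{1}$$

By induction, a nonempty intersection of one or more $\mathcal F$-sets is an $\mathcal F$-set. We write $\mathcal F(X)$ for the $\mathcal F$-sets contained in $X$, and $\mathcal F_e$ for those containing the element $e$.

Given $\mathcal G\subseteq\mathcal F$, join two $\mathcal G$-sets when they meet. A *component* of $\mathcal G$ is the union of the sets in one connected piece of this graph. Components are disjoint, and each $\mathcal G$-set lies in one of them. A component can be grown from one $\mathcal G$-set by repeatedly adding a $\mathcal G$-set that meets the current union. Hence it is an $\mathcal F$-set.

## 2. Ring centroids

Give the elements nonnegative weights $w$, and call a set $X$ *heavy* if $w(X)>w(S)/2$. A *ring centroid* of $\mathcal F$ is a subfamily $\mathcal R\subseteq\mathcal F$ such that $\mathcal R\cup\{\emptyset\}$ is a ring family and no component of $\mathcal F-\mathcal R$ is heavy.

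For example, let $\mathcal F$ consist of the nonempty edge sets of subtrees of a tree, with unit weights. The subtrees through a Jordan centroid form a ring centroid. This is so even when no edge lies in all heavy subtrees, as in a star with three edges.

**Theorem 2.1.** Every intersecting family $\mathcal F$ has a ring centroid. If $\mathcal F$ is triangle-free, it has one of the form $\mathcal F_e$.

**Proof.** We may assume $\mathcal F$ is nonempty. The heavy $\mathcal F$-sets meet pairwise. Extend them to a maximal subfamily $\mathcal L\subseteq\mathcal F$ whose members meet pairwise. By maximality,

$$\text{every $\mathcal F$-set outside $\mathcal L$ is disjoint from some $\mathcal L$-set.}\tag{2}$$

So an $\mathcal F$-set containing an $\mathcal L$-set is in $\mathcal L$. Together with (1) this gives

$$X\cup C\in\mathcal L\quad\text{whenever $X\in\mathcal F$ meets $C\in\mathcal L$.}\tag{3}$$

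Let $\mathcal R$ consist of the nonempty intersections of one or more $\mathcal L$-sets. Then $\mathcal L\subseteq\mathcal R\subseteq\mathcal F$. The family $\mathcal R\cup\{\emptyset\}$ is closed under intersection by definition. It is closed under union by (3), since

$$\Big(\bigcap_i A_i\Big)\cup\Big(\bigcap_j B_j\Big)=\bigcap_{i,j}(A_i\cup B_j).$$

We claim that if $X\in\mathcal F-\mathcal R$ meets $Y\in\mathcal F-\mathcal L$, then $X\cup Y\in\mathcal F-\mathcal L$. By (2), some $C\in\mathcal L$ is disjoint from $Y$. Suppose the $\mathcal F$-set $X\cup Y$ is in $\mathcal L$. Then it meets $C$, so $X$ meets $C$, and $X\cup C\in\mathcal L$ by (3). But then

$$X=(X\cup Y)\cap(X\cup C)\in\mathcal R,$$

a contradiction.

Now grow a component of $\mathcal F-\mathcal R$ one set at a time. It starts outside $\mathcal L$, and by the claim it stays outside $\mathcal L$. So it is not heavy, and $\mathcal R$ is a ring centroid.

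Finally let $\mathcal F$ be triangle-free. If $A,B\in\mathcal L$ then $A\cap B\in\mathcal L$, since otherwise (2) supplies the third set of a triangle. Hence some element $e$ lies in every $\mathcal L$-set. Maximality gives $\mathcal L=\mathcal F_e$, and so $\mathcal R=\mathcal F_e$. ∎

We do not need Gabow's form of the centroid theorem, but his argument recovers it from $\mathcal L$. Take a minimal $A\in\mathcal L$ and any $e\in A$. If some heavy $\mathcal F$-sets avoid $e$, let $M$ be their union. Then $A\cap M$ is an $\mathcal F$-set properly contained in $A$, so by (2) it is disjoint from some $B\in\mathcal L$. Thus each heavy $\mathcal F$-set avoiding $e$ forms a triangle with $A$ and $B$.

## 3. The tree of posets

We first recall Birkhoff's construction [Bi]. Let $\mathcal R$ be a family of nonempty sets such that $\mathcal R\cup\{\emptyset\}$ is a ring family. For $u,v$ in the *ground set* $U=\bigcup\mathcal R$, write $u\to v$ if every $\mathcal R$-set containing $u$ contains $v$. A set $X\subseteq U$ is *closed* if $u\in X$ and $u\to v$ imply $v\in X$.

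Every $\mathcal R$-set is closed. Conversely, $\{v\mid u\to v\}$ is the smallest $\mathcal R$-set containing $u$, and a nonempty closed set is a union of such sets. So the nonempty closed sets are exactly the $\mathcal R$-sets. Merging $u$ and $v$ whenever $u\to v\to u$ gives a poset $P(\mathcal R)$. It has at most $|U|^2$ nodes and edges in all.

Now give every element weight 1. For nonempty $X\subseteq S$ define a tree $\mathcal T(X)$ as follows. Apply Theorem 2.1 to the intersecting family $\mathcal F(X)$ on the universe $X$. Let $\mathcal R$ be a ring centroid, of the form $\mathcal F(X)_e$ if $\mathcal F$ is triangle-free. The root $x$ of $\mathcal T(X)$ has the set $S_x=X$ and the poset $P(\mathcal R)$. Its subtrees are the trees $\mathcal T(K)$, for the components $K$ of $\mathcal F(X)-\mathcal R$.

Put $\mathcal T(\mathcal F)=\mathcal T(S)$. Since $|K|\le|X|/2$, this tree has height at most $\log_2 n$.

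**Theorem 3.1.** Let $\mathcal F$ be an intersecting family of nonempty sets on $n$ elements.

(*i*) The nonempty closed sets of the posets of $\mathcal T(\mathcal F)$ are exactly the $\mathcal F$-sets.

(*ii*) If $\mathcal F$ is triangle-free, each $\mathcal F$-set occurs in just one poset.

(*iii*) $\mathcal T(\mathcal F)$ has size $O(n^2)$, even with its posets transitively closed.

**Proof.** At the root of $\mathcal T(X)$ we have

$$\mathcal F(X)=\mathcal R\cup\bigcup_K\mathcal F(K),$$

so (*i*) follows by induction. If $\mathcal R=\mathcal F(X)_e$, the components $K$ are disjoint and avoid $e$. The families on the right are then disjoint, which gives (*ii*).

The sets $S_x$ at depth $i$ are disjoint and have at most $n/2^i$ elements each. Therefore

$$\sum_x|S_x|^2\le\sum_{i\ge0}n\cdot\frac n{2^i}=2n^2.\tag{4}$$

A node $x$ and its poset take space $O(|S_x|^2)$, which gives (*iii*). ∎

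For triangle-free $\mathcal F$, the element $e$ chosen at $x$ lies in every heavy set of $\mathcal F(S_x)$. The children of $x$ are the maximal $\mathcal F$-sets in $S_x-\{e\}$. So in this case the tree is the one defined in [G].

The recursion also works with arbitrary nonnegative weights, using the ring centroids from the proof of Theorem 2.1. It terminates because no component is the whole universe: if the universe is an $\mathcal F$-set, it belongs to $\mathcal L$. Each child now has at most half the weight of its parent, and (*i*) and (*ii*) hold with the same proof.

For a crossing family, fix an element $s$. Consider the members avoiding $s$, and separately the complements of the members containing $s$. Complementing all members preserves the crossing property, and two sets avoiding $s$ cannot have union $S$. So both families are intersecting. Their two trees, with one bit each for $\emptyset$ and $S$, represent the crossing family in size $O(n^2)$.

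## 4. Computing the tree

The family $\mathcal L$ can be exponentially large, but an algorithm never needs it. From here on all weights are 1.

**Lemma 4.1.** (*i*) If an element $e$ lies in every heavy $\mathcal F$-set, then $\mathcal F_e$ is a ring centroid.

(*ii*) If there is no such element, the nonempty intersections of one or more heavy $\mathcal F$-sets form a ring centroid $\mathcal R^+$. It has disjoint members $A$ and $B$ such that

$$\mathcal R^+=\{X\ne\emptyset\mid X\cup A\in\mathcal F,\ X\cup B\in\mathcal F\}.\tag{5}$$

**Proof.** (*i*) A component of $\mathcal F-\mathcal F_e$ is an $\mathcal F$-set avoiding $e$, so it is not heavy.

(*ii*) Intersect the heavy $\mathcal F$-sets one at a time. Let $A$ be the last nonempty intersection and $B$ the next heavy set. Let $\mathcal Q$ be the right side of (5), and let $\mathcal R$ be the ring centroid from the proof of Theorem 2.1. Then $\mathcal R^+\subseteq\mathcal R\subseteq\mathcal Q$, since $\mathcal R$ is closed under union. It remains to show $\mathcal Q\subseteq\mathcal R^+$.

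Suppose an $\mathcal F$-set $W$ contains a nonempty intersection $\bigcap H_i$ of heavy $\mathcal F$-sets. Then $W=\bigcap(W\cup H_i)\in\mathcal R^+$. So for $X\in\mathcal Q$, both $X\cup A$ and $X\cup B$ are in $\mathcal R^+$. Hence so is their intersection $X$. ∎

We use the centroids of this lemma at every node. For a triangle-free family, Theorem 2.1 shows that case (*i*) always applies.

As in [G], suppose an oracle returns the posets $P_e=P(\mathcal F_e)$, $e\in S$, one at a time in any order. A poset may be given by a directed acyclic graph (dag) without parallel edges that has the same closed sets. Let $\tau$ and $\sigma$ be the total time and the space used by the oracle.

**Theorem 4.1.** Given this oracle, $\mathcal T(\mathcal F)$ can be constructed with transitively closed posets in time $O(\tau+n^3)$ and space $O(\sigma+n^2)$.

**Proof.** A *branch at $v$* is a maximal $\mathcal F$-set avoiding $v$. The branches at $v$ are disjoint by (1). We first build a table whose entry $(u,v)$ names the branch at $v$ containing $u$, if there is one. We also record the ground set $U_e$ of each $P_e$.

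When $P_e$ arrives, consider each $v$ for which entry $(e,v)$ is blank. Find the largest closed set of $P_e$ avoiding $v$. To do so, repeatedly take a node that does not contain $v$ and whose out-neighbors have all been taken. With a counter at each node, this costs $O(n)$ to start and $O(n)$ per node taken. If the resulting set is nonempty it is a branch at $v$, and we fill in the entries of all its elements. Each branch at $v$ is found once, and all branches together have size at most $n^2$. So the table takes time $O(\tau+n^3)$.

Next we compute the root's poset and children in time $O(n^2)$. Begin by counting the elements of each branch.

Suppose some $e$ has no heavy branch. Then Lemma 4.1(*i*) applies, and the children are the branches at $e$. The poset has ground set $U_e$, with $u\to v$ iff no branch at $v$ contains both $u$ and $e$.

Otherwise every $v$ has a heavy branch $H_v$, which contains all heavy $\mathcal F$-sets avoiding $v$. Now Lemma 4.1(*ii*) applies. The ground set is $U_e$ for any $e$ in a heavy branch, and $u\to v$ iff $u\notin H_v$.

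To find the children in this case, call the other branches *light*. A light branch at $v$ is not in $\mathcal R^+$, since otherwise a heavy $\mathcal F$-set would contain it and avoid $v$. Conversely, a set of $\mathcal F-\mathcal R^+$ differs from $S$, so it is the intersection of the branches containing it. One of those branches must be light. Thus the children are the components of the family of light branches. A search of the incidence graph of elements and light branches finds them in time $O(n^2)$.

Finally, let $X\in\mathcal F$ and $v\in X$. By (1), the branches of $\mathcal F(X)$ at $v$ are the nonempty intersections of $X$ with the branches of $\mathcal F$ at $v$. So the table for $\mathcal F(X)$ is a subtable of the original, and its ground sets $U_e$ all equal $X$. Each node $x$ is therefore processed in time $O(|S_x|^2)$. By (4) the total after building the table is $O(n^2)$. Only the table, the ground sets, the tree and one oracle poset need be stored. ∎

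In particular the time is $O(\tau)$ when $\tau=\Omega(n^3)$, as in [G, Theorem 4.1].

## 5. Families with sparse posets

Let $S$ be the vertex set of a graph with $m$ edges, where $n\le m\le n^2$. Let $m_X$ count the edges inside $X$. Following [G], $\mathcal F$ has the *sparse poset property* if for all $e\in X\subseteq S$, the poset of $\mathcal F(X)_e$ is given by a dag of size $O(|X|+m_X)$.

**Theorem 5.1.** If $\mathcal F$ has the sparse poset property, the posets of the tree of Section 4 are given by dags of total size $O(m\log(2n^2/m))$.

**Proof.** We show that a node with set $X$ has a dag of size $O(|X|+m_X)$. In case (*i*) of Lemma 4.1 this is the hypothesis.

In case (*ii*), choose $a\in A$ and $b\in B$. The posets of $\mathcal F(X)_a$, $\mathcal F(X)_b$ and $\mathcal R^+$ have the same ground set $U$, the largest heavy set of $\mathcal F(X)$. Turn the sparse dag for $a$ into a digraph on $U$ by replacing each node with a directed cycle through its elements. No edge leaves $A$. Delete all edges with an end in $A$. A set $Y\subseteq U$ is then closed iff $Y\cup A\in\mathcal F(X)$.

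Do the same for $b$ and $B$. By (5), the nonempty closed sets of the union of the two digraphs are exactly the $\mathcal R^+$-sets. Contracting strong components and discarding parallel edges gives the required dag.

The sets at depth $i$ are disjoint and have at most $n/2^i$ elements each. So their dags have total size $O(\min\{m,n^2/2^i\})$. Summing over $i$ proves the theorem. ∎
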